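# A Short Proof of a Corrected Convergence Rate for the Spatio-Functional Expectile Shortfall Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alamari, Almulhim, Kaid and Laksaci stated an almost complete convergence rate for a kernel estimator of the expectile shortfall regression of a mixing functional random field. As printed, their statement fails even for independent data: the target lacks a normalization, nothing controls the bias of the expectile, and the bandwidth condition is too weak. We correct these three points and give a short, self-contained proof of the same rate, for the same estimator, in every lattice dimension. We assume sufficiently fast polynomial mixing, a moment of order greater than four, Hölder conditions on the tail expectation and the expectile, a polynomial lower bound on the small-ball probability, and the original kernel, density and local dependence conditions. The proof needs no coupling, no covering argument and no separate truncation step.

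**Keywords:** complete convergence; expected shortfall; expectile regression; functional data; kernel method; mixing random field

**MSC:** 62G08; 62G20; 62M40; 60E15

## 1. Introduction

Risk is often measured from curves recorded at sites that influence one another, so estimators of risk need a theory for dependent spatial data. Kernel estimation for mixing random fields goes back to Tran [2], and regression was treated by Carbon, Francq and Tran [3]. The standard argument cuts the lattice into blocks, couples the blocks with independent copies, and applies Bernstein's inequality. For functional covariates, see Ferraty and Vieu [4].

Expectiles were introduced by Newey and Powell [5]. Their kernel estimation from functional data was studied in [6], and the spatial case in [7]. Alamari et al. [1] took the conditional expectile as the threshold of an expected shortfall; see also the later paper [8]. Theorem 1 of [1] asserts the almost complete rate $r^b+\sqrt{\ln n/(n\varphi)}$, where $r$ is the bandwidth, $b$ a Hölder exponent, $n$ the sample size and $\varphi$ the small-ball probability. Its proof imports the rate of the estimated expectile from [6], covers an interval of thresholds by a grid, truncates the responses, and runs the coupling argument twice.

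That theorem cannot be proved exactly as printed, and Section 4 gives three counterexamples. We prove its rate for the target actually used in the proof in [1], after adding a Hölder condition on the expectile and correcting the exponent in the bandwidth condition. The other hypotheses are read as that proof uses them. Section 3 lists every difference.

Two observations make the proof short.

1. The error of the estimator is controlled by three local averages of non-random functions. Neither uniform convergence nor a prior result on expectiles is needed.
2. If the exponential product in Bernstein's method is stopped when it first exceeds 1, each block raises its mean by at most $e$ times a mixing coefficient. This replaces the coupling, Bernstein's inequality and the truncation step together.

The ingredients are classical. The use of a monotone estimating equation follows Huber [9], the stopping argument is Ville's [10], and capping the summands is due to Fuk and Nagaev [11]. The blocks, and the combination of a local covariance bound with a mixing bound, are as in [2,3]. Adding mixing errors along a bounded product goes back to Volkonskii and Rozanov [12]. For mixing sequences, Rio [13] (Theorem 6.2) obtains a Fuk–Nagaev inequality by coupling. The closest coupling-free argument that we know for fields is that of Valenzuela-Domínguez, Krebs and Franke [14], in the line of Carbon [15]. They iterate a covariance inequality along the unstopped product, and the mixing coefficient ends up raised to a power of order one over the number of blocks. Stopping keeps it at the first power, which allows polynomial mixing.

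Section 2 defines the estimator, Section 3 states the result, Section 4 contains the counterexamples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Model and Estimator

Let $(A_{\mathbf i},B_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space, and let $(A,B)$ have its marginal law. The field is observed on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, and $n=n_1\cdots n_N$. As in [1], $\mathbf n\to\infty$ with the ratios $n_j/n_k$ bounded. We write $Y_{\mathbf n}=O_{a.co.}(v_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|Y_{\mathbf n}|>Kv_{\mathbf n})<\infty$ for some $K$. The letters $c,C$ denote positive constants that do not depend on $\mathbf n$.

For σ-fields $\mathcal G,\mathcal H$, put $\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,H\in\mathcal H}|\mathbb P(G\cap H)-\mathbb P(G)\mathbb P(H)|$. Let $\mathcal G(E)$ be generated by the pairs $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in E$. We assume that, for finite sets $E,E'$,

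$$\alpha(\mathcal G(E),\mathcal G(E'))\le C\min(|E|,|E'|)\,\psi(\operatorname{dist}(E,E')),\qquad \psi(t)\le Ct^{-s}\quad(t\ge1),\tag{1}$$

where $\psi$ is nonincreasing and $s>0$.

Fix $z\in\mathcal F$ and $p\in(0,1)$. As in [1], regular conditional laws of $B$ given $A=x$ exist for $x$ near $z$, and the law at $x=z$ has a continuous density $f(\cdot|z)$. Set

$$h_t(y)=p(y-t)^+-(1-p)(t-y)^+,\qquad k_t(y)=y\mathbb 1_{\{y>t\}}.$$

The conditional expectile $\theta(x)$ is the unique zero of $t\mapsto\mathbb E[h_t(B)|A=x]$. We write $\theta=\theta(z)$ and

$$ES(t,x)=\mathbb E[k_t(B)|A=x],\qquad REA_p(z)=\mathbb E[B\,|\,B>\theta,\ A=z].$$

Given a kernel $F$ and a bandwidth $r=r_{\mathbf n}\to0$, put $F_{\mathbf i}=F(d(z,A_{\mathbf i})/r)$ and define the local averages

$$\widehat m(g)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}F_{\mathbf i}\,g(B_{\mathbf i})}{\sum_{\mathbf i\in I_{\mathbf n}}F_{\mathbf i}},\qquad m(g)=\frac{\mathbb E[F_{\mathbf 1}\,g(B_{\mathbf 1})]}{\mathbb E F_{\mathbf 1}}.$$

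The estimators of [1] are the unique zero $\widehat\theta$ of $t\mapsto\widehat m(h_t)$ and

$$\widehat{REA}_p(z)=\widehat m(k_{\widehat\theta}).$$

An estimator is set to 0 when its denominator vanishes.

## 3. Main Asymptotic Result

Let $\mathcal B=\{x:d(z,x)<r\}$ and $\varphi=\mathbb P(A\in\mathcal B)$. Our hypotheses are the following.

**(P1)** $\varphi>0$.

**(P2)** For some $b>0$, all $t$ near $\theta$ and all $x$ near $z$, $\ |ES(t,x)-ES(t,z)|\le C\,d(z,x)^b$.

**(P3)** For some $a>1$ with $s>N(a+1)$, and all $\mathbf i\ne\mathbf j$,

$$\mathbb P(A_{\mathbf i}\in\mathcal B,A_{\mathbf j}\in\mathcal B)\le C\varphi^{1+1/a},\qquad \mathbb E\big[|B_{\mathbf i}B_{\mathbf j}|\,\big|\,A_{\mathbf i},A_{\mathbf j}\big]\le C.$$

Moreover, $\mathbb E[B^2|A=x]\le C$ for $x$ near $z$, and $\mathbb E|B|^q<\infty$ for some $q>1$.

**(P4)** $c\mathbb 1_{[0,1)}\le F\le C\mathbb 1_{[0,1)}$.

**(P5′)** For some $\eta_0>0$, $\ \varphi\ge c\,n^{4N/s+4/q-1+\eta_0}$.

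**(P6)** For $x$ near $z$, $\ |\theta(x)-\theta|\le C\,d(z,x)^b$.

Since $\varphi\le1$, (P5′) forces $q>4$ and $s>4N$.

*Comments on the hypotheses.* Conditions (P1)–(P4) are those of [1], without the Hölder continuity in $t$ required there. We read them as the proof in [1] does. Thus mixing concerns the pairs, the product $B_{\mathbf i}B_{\mathbf j}$ carries an absolute value, and the kernel is positive at 0, so that $\mathbb EF_{\mathbf 1}\asymp\varphi$.

The decay of $\psi$ is printed in [1] as $\sum_i i^\delta\psi(i)<\infty$ with $a<\delta/N$, and the proof there takes its sums over $\mathbb Z^N$. By monotonicity, $\sum_{\mathbf i\in\mathbb Z^N}\|\mathbf i\|^\delta\psi(\|\mathbf i\|)<\infty$ gives (1) with $s=\delta+N$. Then $s>N(a+1)$ is exactly $a<\delta/N$. A sum over the integers gives $s=\delta+1$, which is the same for $N=1$ and weaker otherwise. In any case, the last covariance estimate in [1] takes $\sum_{\mathbf i}\|\mathbf i\|^{Na}\psi(\|\mathbf i\|)^{1-2/q}$ to be finite, and this alone gives (1) with some $s>N(a+1)$.

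There are three corrections.

- **The target.** The proof in [1] identifies $REA_p(z)$ with $ES(\theta,z)$, although they differ by the factor $\mathbb P(B>\theta|A=z)$. The estimator converges to $ES(\theta,z)$ (Example 1).
- **The bias of the expectile.** The proof in [1] uses a bias of order $r^b$ for $\widehat\theta$, which its hypotheses do not imply. Condition (P6) supplies it (Example 2).
- **The bandwidth.** The printed condition (P5) is $\varphi\ge c\,n^{(b-1)N/(b\delta)-1+\eta_0}$, which is insufficient (Example 3). The proof in [1] needs $\sum_{\mathbf n}n\,\psi\big((n\varphi/(\gamma^2\ln n))^{1/2N}\big)<\infty$ for a truncation level $\gamma\ge n^{5/(2q)}$. For $\psi(t)=t^{-s}$ and $\varphi$ a power of $n$, this requires $\varphi\ge n^{4N/s+5/q-1}$, which is more restrictive than (P5′).

**Theorem 1.** *In the setting of Section 2, under (P1)–(P4), (P5′) and (P6),*

$$\widehat{REA}_p(z)-ES(\theta,z)=O_{a.co.}\left(r^b+\sqrt{\frac{\ln n}{n\varphi}}\right).\tag{2}$$

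*The same rate holds for $\widehat\theta-\theta$.*

Normalizing the estimator recovers the conditional mean $REA_p(z)$.

**Corollary 1.** *Suppose in addition that (P2) also holds with $\mathbb P(B>t|A=x)$ in place of $ES(t,x)$. Then $\widehat{REA}_p(z)/\widehat m(\mathbb 1_{(\widehat\theta,\infty)})$ converges to $REA_p(z)$ at the rate (2).*

The alternative mixing condition mentioned in [1] is covered by Remark A1.

## 4. Counterexamples to the Printed Statement

Take $N=1$, independent observations, $A$ uniform on $\mathcal F=[0,1]$, $z=0$, $F=\mathbb 1_{[0,1)}$, $p=1/2$ and $b=1$. Then $\varphi=r$, the estimator $\widehat\theta$ is the local mean, and $\delta$ and $s$ may be arbitrarily large. The printed (P5) reads $r\ge cn^{-1+\eta_0}$. Each example satisfies the printed hypotheses of [1], and each isolates one correction.

**Example 1 (the target).** Let $B$ be standard normal and independent of $A$, and let $r=n^{-1/3}$. By Theorem 1, the estimator tends to $ES(0,0)=(2\pi)^{-1/2}$. However, $REA_p(0)=2(2\pi)^{-1/2}$.

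**Example 2 (the bias).** Let $Y$ be normal with mean and variance 1, independent of $A$. Put $B=Y-\sqrt A\,\mathbb 1_{\{Y<0\}}$ and $r=n^{-1/3}$. For $t>0$, $ES(t,x)=\mathbb E k_t(Y)$ is smooth in $t$ and does not depend on $x$. On the other hand, $\theta(x)=1-\kappa\sqrt x$ with $\kappa=\mathbb P(Y<0)$.

Lemma A3 uses neither (P2) nor (P6), and it gives $\widehat\theta=1-\frac23\kappa\sqrt r+O_{a.co.}(r\sqrt{\ln n})$. So almost surely, for large $n$, we have $0<\widehat\theta<t_n:=1-\kappa\sqrt r/2$. By the same lemma,

$$\widehat{REA}_p(0)\ge\widehat m(k_{t_n})\ge ES(t_n,0)-Cr\sqrt{\ln n}\ge ES(1,0)+c\,n^{-1/6}.$$

The rate (2) would be $n^{-1/3}\sqrt{\ln n}$.

**Example 3 (the bandwidth).** Fix any $q\ge2$. Let $B\ge0$ be independent of $A$, with a continuous density and $\mathbb P(B>t)\sim t^{-q-1}$. Take $r=n^{1/q-1}$. With probability tending to 1, the number $K$ of covariates in $\mathcal B$ lies in $[2,2n^{1/q}]$.

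The largest of the $K$ corresponding responses exceeds their mean $\widehat\theta$, so $\widehat{REA}_p(0)$ is at least this maximum divided by $K$. For fixed $L>0$ and given $K$, the maximum exceeds $LK$ with probability at least $c_LK^{-q}$. Hence $\mathbb P(\widehat{REA}_p(0)>L)\ge c_L'/n$ for large $n$. This is not summable, so the estimator does not converge almost completely to any constant.

## 5. Conclusions and Prospects

Under the corrected hypotheses, the rate announced in [1] follows from one concentration bound applied to three local averages. The examples show that none of the three corrections can simply be omitted. We do not claim that the exponent in (P5′) or the condition $s>N(a+1)$ is optimal. Uniformity in $z$ and data-driven bandwidths are natural next questions.

## Appendix A

Throughout, $\mathbf n$ is large, and

$$\lambda=\sqrt{\frac{\ln n}{n\varphi}},\qquad u=r^b+\lambda.$$

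By (P5′), both tend to 0.

**Proof of Theorem 1.** Lemma A3 below shows that

$$\widehat m(g)=m(g)+O_{a.co.}(\lambda)\tag{A1}$$

for non-random functions $g=g_{\mathbf n}$ with $|g(y)|\le C(1+|y|)$. Note that $m(g)$ is a weighted average of $\mathbb E[g(B)|A=x]$ over $x\in\mathcal B$. We apply (A1) to three functions.

*The function $h_\theta$.* For every $y$, the map $t\mapsto h_t(y)$ decreases with slope between $-1$ and $-\min(p,1-p)$. The same is true of any average of these maps. Therefore

$$\min(p,1-p)\,|\widehat\theta-\theta|\le|\widehat m(h_\theta)|,\qquad \big|\mathbb E[h_\theta(B)|A=x]\big|\le|\theta(x)-\theta|.$$

By the second inequality and (P6), $|m(h_\theta)|\le Cr^b$. By the first and (A1), there is a constant $K$ such that, with $\varepsilon=Ku$,

$$\sum_{\mathbf n}\mathbb P(|\widehat\theta-\theta|>\varepsilon)<\infty.\tag{A2}$$

*The function $k_\theta$.* By (P2) and (A1), $\widehat m(k_\theta)=ES(\theta,z)+O_{a.co.}(u)$.

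*The function $g(y)=|y|\mathbb 1_{\{\theta-\varepsilon<y\le\theta+\varepsilon\}}$.* When $|\widehat\theta-\theta|\le\varepsilon$, we have $|k_{\widehat\theta}-k_\theta|\le g$, and so

$$|\widehat{REA}_p(z)-\widehat m(k_\theta)|\le\widehat m(g).$$

By (A1) and (A2), it remains to show that $m(g)\le Cu$. If $\theta=0$, then $g\le\varepsilon$. Otherwise $y$ has constant sign on $[\theta-\varepsilon,\theta+\varepsilon]$, and for $x\in\mathcal B$ condition (P2) gives

$$\mathbb E[g(B)|A=x]=|ES(\theta-\varepsilon,x)-ES(\theta+\varepsilon,x)|\le Cr^b+\int_{\theta-\varepsilon}^{\theta+\varepsilon}|y|f(y|z)\,dy\le Cu.\qquad\square$$

**Proof of Corollary 1.** Repeat the last two steps with $\mathbb 1_{(t,\infty)}$ in place of $k_t$ and with $g=\mathbb 1_{(\theta-\varepsilon,\theta+\varepsilon]}$. This gives $\widehat m(\mathbb 1_{(\widehat\theta,\infty)})=\mathbb P(B>\theta|A=z)+O_{a.co.}(u)$. The limit is positive, since otherwise $\mathbb E[h_\theta(B)|A=z]=0$ would force the conditional law to be a point mass. Divide. □

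The first lemma contains two standard covariance inequalities, the second of them due to Davydov [16]. We include the proof for completeness.

**Lemma A1.** *Let $X,Y\ge0$ and $\alpha=\alpha(\sigma(X),\sigma(Y))$.*

*(i) If $X,Y$ are bounded, then $\operatorname{Cov}(X,Y)\le\alpha\|X\|_\infty\|Y\|_\infty$.*

*(ii) If $\mathbb EX^q,\mathbb EY^q\le K$ with $q>2$, then $\operatorname{Cov}(X,Y)\le\frac q{q-2}K^{2/q}\alpha^{1-2/q}$.*

**Proof.** We have $\operatorname{Cov}(X,Y)=\int_0^\infty\!\int_0^\infty\operatorname{Cov}(\mathbb 1_{\{X>v\}},\mathbb 1_{\{Y>w\}})\,dv\,dw$. The integrand is at most $\min\{\alpha,\mathbb P(X>v),\mathbb P(Y>w)\}$, which gives (i). For (ii), Markov's inequality with $t=\max(v,w)$ bounds the integral by $\int_0^\infty2t\min(\alpha,Kt^{-q})\,dt$, which is the stated quantity. □

**Lemma A2.** *Let $Z_1,\dots,Z_M$ be centered and square integrable, and let $\alpha_j=\alpha(\sigma(Z_1,\dots,Z_{j-1}),\sigma(Z_j))$. For $x>0$,*

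$$\mathbb P\Big(\sum_jZ_j>x+\sum_j\mathbb EZ_j^2\Big)\le e^{-x}+e\sum_j\alpha_j+\sum_j\mathbb P(Z_j>1).$$

**Proof.** Let $W_j=\exp\big(\min(Z_j,1)-\mathbb EZ_j^2\big)\in(0,e]$. Since $e^{\min(t,1)}\le1+t+t^2$ for all real $t$, we have $\mathbb EW_j\le(1+\mathbb EZ_j^2)e^{-\mathbb EZ_j^2}\le1$.

Let $U_j$ be the product $e^{-x}W_1\cdots W_j$, stopped when it first exceeds 1. That is,

$$U_0=e^{-x},\qquad U_j=U_{j-1}+V_j(W_j-1),\qquad V_j=U_{j-1}\mathbb 1_{\{U_{j-1}\le1\}}.$$

The variable $V_j$ is a function of $Z_1,\dots,Z_{j-1}$ with values in $[0,1]$. By Lemma A1(i),

$$\mathbb EU_j-\mathbb EU_{j-1}=\mathbb E[V_j(W_j-1)]\le\operatorname{Cov}(V_j,W_j)\le e\alpha_j.$$

Hence $\mathbb P(U_M>1)\le\mathbb EU_M\le e^{-x}+e\sum_j\alpha_j$. On the event in the statement, either some $Z_j>1$, or $e^{-x}W_1\cdots W_M>1$ and therefore $U_M>1$. □

**Lemma A3.** *Under (1), (P1), (P3), (P4) and (P5′), relation (A1) holds for all non-random Borel functions $g=g_{\mathbf n}$ with $|g(y)|\le C(1+|y|)$.*

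**Proof.** Put $X_{\mathbf i}=F_{\mathbf i}\,g(B_{\mathbf i})$. It suffices to prove

$$S:=\sum_{\mathbf i\in I_{\mathbf n}}(X_{\mathbf i}-\mathbb EX_{\mathbf i})=O_{a.co.}(n\varphi\lambda).\tag{A3}$$

Indeed, divide the numerator and denominator of $\widehat m(g)$ by $n\mathbb EF_{\mathbf 1}\asymp n\varphi$. By (A3) for $g$ and for the constant 1, they become $m(g)+O_{a.co.}(\lambda)$ and $1+O_{a.co.}(\lambda)$. Since $m(g)$ is bounded by (P3) and $\lambda\to0$, (A1) follows.

The sum $S$ is linear in $g$. Splitting $g$ according to its sign and to whether $|y|\le1$, we may assume that either $0\le g\le1$ or $0\le g(y)\le|y|$.

*Variance.* By (P3) and (P4), $\mathbb EX_{\mathbf i}^2\le C\varphi$ and $\mathbb EX_{\mathbf i}^q\le C$. For $\mathbf i\ne\mathbf j$, write $\psi=\psi(\|\mathbf i-\mathbf j\|)$. By (P3) and (1),

$$\operatorname{Cov}(X_{\mathbf i},X_{\mathbf j})\le\mathbb EX_{\mathbf i}X_{\mathbf j}\le C\,\mathbb P(A_{\mathbf i}\in\mathcal B,A_{\mathbf j}\in\mathcal B)\le C\min(\varphi^{1+1/a},\varphi^2+\psi).$$

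By Lemma A1(ii), the covariance is also at most $C\psi^{1-2/q}$. Bounding each minimum by a weighted geometric mean, we obtain

$$\operatorname{Cov}(X_{\mathbf i},X_{\mathbf j})\le C\min(\varphi^{1+1/a},\psi)+C\min(\varphi^2,\psi^{1-2/q})\le C\varphi\big(\psi^{1/(a+1)}+\psi^{1/2-1/q}\big).$$

Both powers of $\psi$ are summable over $\mathbb Z^N\setminus\{0\}$, because $s/(a+1)>N$ and $s(1/2-1/q)>s/4>N$. Thus $\operatorname{Var}\sum_{\mathbf i\in J}X_{\mathbf i}\le C|J|\varphi$ for every finite set $J$.

*Deviation.* Cut $I_{\mathbf n}$ into boxes according to the value of $(\lfloor i_k/\ell\rfloor)_{k\le N}$, where $\ell\ge1$ is an integer. Sort the boxes into $2^N$ classes by the parities of these $N$ integers. The boxes $J_1,\dots,J_M$ of one class have at most $\ell^N$ sites each and are more than $\ell$ apart.

Put $Z_j=\lambda\sum_{\mathbf i\in J_j}(X_{\mathbf i}-\mathbb EX_{\mathbf i})$. The variance bound, condition (1) and Minkowski's inequality give, respectively,

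$$\sum_j\mathbb EZ_j^2\le C\lambda^2n\varphi=C\ln n,\qquad\sum_j\alpha_j\le Cn\psi(\ell),\qquad\mathbb P(|Z_j|>1)\le\mathbb E|Z_j|^q\le C(\lambda\ell^N)^q.$$

Apply Lemma A2 to $(Z_j)$ and $(-Z_j)$ with $x=2\ln n$, and add over the classes. Since $M\le n$ and $(\ln n)/\lambda=n\varphi\lambda$,

$$\mathbb P(|S|>Cn\varphi\lambda)\le C\big(n^{-2}+n\psi(\ell)+n(\lambda\ell^N)^q\big).\tag{A4}$$

Take $\ell=\lceil n^{2/s+\eta_0/(4N)}\rceil$. By (1) and (P5′),

$$n\psi(\ell)\le Cn^{-1-s\eta_0/(4N)},\qquad\lambda\ell^N\le C\sqrt{\ln n}\;n^{-2/q-\eta_0/4}.$$

So the right side of (A4) is $O(n^{-1-\nu})$ for some $\nu>0$. Finally, $\sum_{\mathbf n}n^{-1-\nu}\le\big(\sum_{k\ge1}k^{-1-\nu}\big)^N<\infty$, which proves (A3). □

**Remark A1.** Suppose that $\min(|E|,|E'|)$ in (1) is replaced by $(|E|+|E'|+1)^\beta$ with $\beta>1$. The only change in (A4) is that $n\psi(\ell)$ becomes $n^{1+\beta}\psi(\ell)$. Taking $\ell=\lceil n^{(2+\beta)/s+\eta_0/(4N)}\rceil$ proves Theorem 1 and Corollary 1, provided $4N/s$ is replaced by $(4+2\beta)N/s$ in (P5′).

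## References

1. Alamari, M.B.; Almulhim, F.A.; Kaid, Z.; Laksaci, A. Spatio-functional Nadaraya–Watson estimator of the expectile shortfall regression. *Axioms* **2024**, *13*, 678.
2. Tran, L.T. Kernel density estimation on random fields. *J. Multivar. Anal.* **1990**, *34*, 37–53.
3. Carbon, M.; Francq, C.; Tran, L.T. Kernel regression estimation for random fields. *J. Stat. Plan. Inference* **2007**, *137*, 778–798.
4. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer: New York, NY, USA, 2006.
5. Newey, W.K.; Powell, J.L. Asymmetric least squares estimation and testing. *Econometrica* **1987**, *55*, 819–847.
6. Mohammedi, M.; Bouzebda, S.; Laksaci, A. The consistency and asymptotic normality of the kernel type expectile regression estimator for functional data. *J. Multivar. Anal.* **2021**, *181*, 104673.
7. Rachdi, M.; Laksaci, A.; Al-Kandari, N.M. Expectile regression for spatial functional data analysis (sFDA). *Metrika* **2022**, *85*, 627–655.
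8. Almanjahie, I.M.; Abood, H.; Bouzebda, S.; Alshahrani, F.; Laksaci, A. Nonparametric expectile shortfall regression for functional data. *Demonstr. Math.* **2025**, doi:10.1515/dema-2025-0125.
9. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
10. Ville, J. *Étude critique de la notion de collectif*; Gauthier-Villars: Paris, France, 1939.
11. Fuk, D.Kh.; Nagaev, S.V. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **1971**, *16*, 643–660.
12. Volkonskii, V.A.; Rozanov, Yu.A. Some limit theorems for random functions. I. *Theory Probab. Appl.* **1959**, *4*, 178–197.
13. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer: Berlin, Germany, 2017.
14. Valenzuela-Domínguez, E.; Krebs, J.T.N.; Franke, J.E. A Bernstein inequality for spatial lattice processes. *arXiv* **2017**, arXiv:1702.02023.
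15. Carbon, M. Inégalité de Bernstein pour les processus fortement mélangeants non nécessairement stationnaires. *C. R. Acad. Sci. Paris Sér. I* **1983**, *297*, 303–306.
16. Davydov, Yu.A. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **1968**, *13*, 691–696.
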